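# Nearly Tight Lower Bounds for the Linear Lovász–Schrijver Relaxations of Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent showed that the linear Lovász–Schrijver operator $N$, started from the metric polytope, finds the cut polytope of a graph $G$ on $n\ge4$ nodes in $n-4$ iterations. If variables for all pairs of nodes are used, then $\max(0,n-\alpha(G)-3)$ iterations suffice. She conjectured that the odd clique inequality needs all $n-4$ iterations. We prove that it needs $n-\Theta(\sqrt n)$. This refutes that conjecture, and it raises the lower bound for the $N$-index of $K_n$ from $n/2-O(1)$ to $n-24\sqrt n$. We also prove that the bound $n-\alpha(G)-3$ is within one of the truth for $K_{t,m}$ when $t\ge5$ and $m\ge2^{t-1}$. For the stronger linear operator $N'$, the index of $K_n$ is $n/2-O(\sqrt n)$. Finally, $K_7$ needs fewer iterations with positive semidefiniteness than without it.

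**Key words.** lift-and-project, cut polytope, metric polytope, hypermetric inequality, subset sums

**AMS subject classifications.** 52B12, 90C27, 90C57

## 1. Introduction

Laurent [11] applied the operators $N$, $N'$, and $N_+$ of Lovász and Schrijver [14] to the metric polytope $\mathrm{MET}(G)$ of a graph. For each of these operators $\nu$, the *index* $\eta_\nu(G)$ is the number of iterations needed to reach the cut polytope $\mathrm{CUT}(G)$. The *projected index* $\eta^\pi_\nu(G)\le\eta_\nu(G)$ is the number needed if one works in the complete graph and projects onto the edges of $G$ at the end. For a graph with $n\ge6$ nodes and stability number $\alpha(G)$, she proved that

$$\eta_N(G)\le n-4,\qquad \eta_{N'}(G)\le n-5,\qquad \eta^\pi_N(G)\le\max(0,n-\alpha(G)-3).$$

She conjectured that $\eta_N(K_n)=n-4$. More specifically, she conjectured that $n-4$ iterations are needed for the *clique inequality*

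$$\sum_{1\le i<j\le n}X_{ij}\ge-\lfloor n/2\rfloor \tag{1.1}$$

when $n$ is odd, and for

$$(n-4)\sum_{i=2}^nX_{1i}+\sum_{2\le i<j\le n}X_{ij}\ge-\tfrac12(n^2-7n+14) \tag{1.2}$$

when $n$ is even.

To our knowledge, the best published lower bound for $\eta_N(K_n)$ is $n/2-O(1)$. It comes from Laurent's lower bound for (1.1) in the Lasserre hierarchy [12]; see also Grigoriev [9]. That approach cannot give more, since Fawzi, Saunderson, and Parrilo [6] showed that the Lasserre relaxation of order $\lceil n/2\rceil$ is exact. Integrality gaps for max-cut that survive a small linear number of iterations of $N$ were obtained by Schoenebeck, Trevisan, and Tulsiani [16].

In this paper we show that, for every $n\ge5$, the number of iterations of $N$ needed for (1.1) lies between

$$n-24\sqrt n\qquad\text{and}\qquad n-1-\tfrac12\sqrt n.$$

Thus the conjecture about (1.1) fails for every odd $n\ge37$, but the general bound $n-4$ cannot be lowered by more than $O(\sqrt n)$. For even $n$, inequality (1.1) follows from positive semidefiniteness. Hence $n-O(\sqrt n)$ linear iterations are needed just to match the basic semidefinite relaxation, which $N_+$ does in one iteration. We also show that

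$$n/2-12\sqrt n\le\eta_{N'}(K_n)\le\lceil n/2\rceil-2.$$

Our second main result is that the bound involving the stability number cannot be lowered by two. For $t\ge5$ and $m\ge2^{t-1}$, we prove that

$$t-4\le\eta^\pi_N(K_{t,m})\le t-3.$$

We add two complements. Inequality (1.2) needs only $2n/3+O(1)$ iterations. Moreover, $\eta_{N_+}(K_7)<\eta_N(K_7)$; the existence of a graph with this property was left open in [11]. Our two main lower bounds do not cover the semidefinite operators, and we do not determine $\eta_N(K_n)$ exactly.

Both main lower bounds use the fact that every intermediate inequality in a Lovász–Schrijver (LS) derivation is a nonnegative function of degree two on the cube. In the first proof this lets an adversary choose a new cut after each iteration. In the second it prevents a derivation from concentrating on any one cut.

Adversary arguments for LS ranks appear in [3]. Branching on (1.1) is closely related to the majority game of Saks and Werman [15], and our upper bound starts with the pairing strategy for that game. The facts about subset sums that we need are elementary cases of a well-developed theory [2, 4, 13, 17].

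Section 2 describes the LS procedure in dual form. Section 3 treats the clique inequality, section 4 the stability bound, and section 5 the two complements. Two technical proofs are postponed to section 6.

## 2. The LS procedure in dual form

**2.1. The relaxations.** Let $n\ge3$. The cut polytope $\mathrm{CUT}(K_n)$ is the convex hull of the vectors $(x_ix_j)_{i<j}$ for $x\in\{\pm1\}^n$. The metric polytope $\mathrm{MET}(K_n)$ is defined by the triangle inequalities

$$1+\sigma X_{ij}+\tau X_{ik}+\sigma\tau X_{jk}\ge0\qquad(\sigma,\tau=\pm1).$$

For a polytope $H\subseteq\mathrm{MET}(K_n)$, let $\tilde H$ be the cone generated by $\{1\}\times H$. Consider symmetric matrices $Y$ with constant diagonal, indexed by $0$ and the pairs $ij$. Such a matrix belongs to $M(H)$ if $Y(e_0\pm e_{ij})\in\tilde H$ for all $ij$. It belongs to $M'(H)$ if $Y\xi\in\tilde H$ for the coefficient vector $\xi$ of every triangle inequality. Set

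$$N(H):=\{X\mid(1,X)=Ye_0\text{ for some }Y\in M(H)\}.$$

The operator $N'$ uses $M'(H)$ instead, and $N_+$ uses the positive semidefinite matrices in $M(H)$. We write $\nu^k(K_n)$ for the $k$th iterate of $\nu$ on $\mathrm{MET}(K_n)$.

**2.2. Quadratics and flats.** We identify an inequality $g_0+\sum g_{ij}X_{ij}\ge0$ with the function

$$g(x)=g_0+\sum_{i<j}g_{ij}x_ix_j\qquad(x\in\{\pm1\}^n),$$

and call such a function a *quadratic*. The inequality is valid for $\mathrm{CUT}(K_n)$ exactly when $g\ge0$. In that case its *$\nu$-rank* is the least $k$ for which it is valid for $\nu^k(K_n)$. *Rank* alone means $N$-rank. The quadratics of $\nu$-rank at most $k$ form a convex cone.

A *flat* is a nonempty subset of $\{\pm1\}^n$ defined by equations $x_i=\pm x_j$. The equations partition the nodes into classes, and the restriction of a quadratic to the flat is a quadratic with one variable per class. An *edge flat* is given by one equation $x_i=\sigma x_j$. A *triangle flat* is given by $x_i=\sigma x_j=\tau x_k$ with $i,j,k$ distinct. We write $1_F$ for the indicator function of $F$.

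The following facts are in [11, section 3.2, Corollaries 4.4 and 4.13, Propositions 4.9 and 4.10]. All node sets are assumed to have at least three elements.

**Proposition 2.1** (see [11]). *Let $\nu=N$ or $N'$.*

(i) *The $\nu$-rank does not increase under changing signs of variables, restricting to a flat, or adding unused variables.*

(ii) *If the restrictions of $g$ to $x_i=x_j$ and to $x_i=-x_j$ both have $\nu$-rank at most $k$, then $g$ has $\nu$-rank at most $k+1$.*

(iii) *A nonnegative quadratic in $n$ variables has rank at most $\max(0,n-4)$.*

We refer to an application of (ii) as *branching* on $ij$. The next lemma is the standard dual description of the operators (cf. [14]).

**Lemma 2.2.** *The quadratics of rank $0$ are the nonnegative combinations of indicators of triangle flats. If $k\ge1$ and $g$ has rank at most $k$, then*

$$g=\sum_F1_F\,g_F, \tag{2.1}$$

*where $F$ ranges over the edge flats and each $g_F$ is a quadratic of rank at most $k-1$. The same holds for the $N'$-rank, with $F$ ranging over the triangle flats.*

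*Proof.* A triangle inequality corresponds to $(1+\sigma x_ix_j)(1+\tau x_ix_k)$, which is four times the indicator of a triangle flat. The constant $1$ is a sum of such indicators. So the first assertion is Farkas' lemma.

Let $H:=N^{k-1}(K_n)$, and identify $g$ with its coefficient vector. The linear form $g^TYe_0$ is nonnegative on the polyhedral cone $M(H)$. By Farkas' lemma, there are inequalities $h_{ij,\sigma}$ valid for $H$ such that

$$g^TYe_0=\sum_{ij,\sigma}h_{ij,\sigma}^TY(e_0+\sigma e_{ij})$$

for every symmetric $Y$ with constant diagonal. Taking $Y=yy^T$ with $y=(1,(x_ix_j)_{i<j})$ gives (2.1). The proof for $N'$ is the same. ∎

## 3. The rank of the clique inequality

Let $\varepsilon\in\{0,1\}$ be the parity of $n$. Up to a factor $2$, inequality (1.1) is the quadratic

$$f_n:=(x_1+\dots+x_n)^2-\varepsilon.$$

**Theorem 3.1.** *For $n\ge5$, the rank of $f_n$ is at least $n-24\sqrt n$ and at most $n-1-\frac12\sqrt n$. Its $N'$-rank is at least $\frac12n-12\sqrt n$.*

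**3.1. The upper bound.** We create two groups of nodes whose weights have very different sizes. The inequality then splits into two summands, and each summand requires branching on only one group.

Choose a power of two $s$ with $\frac12\sqrt n\le s\le\sqrt n$. Then $s\ge2$. Put $Q:=2s$. The *weight* of a node is its coefficient in the linear form being squared. Branching on two nodes of weight $a$ replaces them by one node of weight $2a$ or $0$.

Set aside a node called $0$ and $s$ further nodes, and let $S$ be the sum of the variables of these $s$ nodes. Among the other nodes, branch on two of equal weight $a$ with $0<a<Q$ for as long as possible. Consider any outcome, and say it has $h$ nodes of weight $Q$ and $z$ nodes of weight $0$. Each of these stands for at most $Q$ original nodes. The leftover nodes have distinct powers of two below $Q$ as weights, so together they stand for at most $Q-1$ original nodes. Hence

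$$h+z\ge\frac{n-s-Q}{Q}=\frac n{2s}-\frac32. \tag{3.1}$$

Merge the leftover nodes into node $0$ by further branching. After $n-s-1-h-z$ branchings in all, we reach

$$f=(QU+rx_0+S)^2-\varepsilon,$$

where $U$ is a sum of $h$ variables and $r+s\equiv n\pmod2$.

We claim that $f$ has rank at most $\max(h,s-3)$. Choose $r_0\equiv r+Qh\pmod{2Q}$ with $|r_0|\le Q$. If we merge the $h$ nodes of weight $Q$ into node $0$ by $h$ branchings, then $QU+rx_0$ becomes $Rx_0$ for some $R\equiv r_0\pmod{2Q}$. Note that a nonnegative function $\alpha+\beta x_0S$ has rank $0$, since it is a nonnegative combination of the functions $1\pm x_0x_i$.

Suppose first that $|r_0|>s$. Then $|R|>s$ in every outcome, and we may assume $R>s$. Write

$$(Rx_0+S)^2-\varepsilon=(sx_0+S)^2+\big[(R-s)(R+s+2x_0S)-\varepsilon\big].$$

The first term equals $\sum_{i,j}(1+x_0x_i)(1+x_0x_j)$, where $i,j$ range over the nodes occurring in $S$. The bracket is nonnegative. So both terms have rank $0$, and $f$ has rank at most $h$.

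Suppose next that $|r_0|\le s$. The quadratic $g:=(r_0x_0+S)^2-\varepsilon$ is nonnegative by parity, so it has rank at most $\max(0,s-3)$. After the $h$ branchings, $f-g$ becomes

$$(Rx_0+S)^2-(r_0x_0+S)^2,$$

which has the form $\alpha+\beta x_0S$. It is zero if $R=r_0$. Otherwise $|R|\ge3s$, and it is nonnegative because $|Rx_0+S|\ge2s\ge|r_0x_0+S|$. Thus $f-g$ has rank at most $h$, which proves the claim.

By (3.1), the total number of iterations in each outcome is at most

$$n-s-1-h-z+\max(h,s-3)\le n-1-\min\Big(s,\frac n{2s}\Big)\le n-1-\tfrac12\sqrt n.$$

**3.2. The lower bound.** Let $b=(b_i)_{i\in I}$ be a vector of positive integers. Put $b(E):=\sum_{i\in E}b_i$ and

$$Z(b):=\{x\in\{\pm1\}^I\mid b^Tx=0\}.$$

We will bound the rank of every nonzero nonnegative quadratic vanishing on $Z(b)$.

As in [4], call $b$ *$r$-diverse* if, for every integer $q\ge2$, at least $r$ of its entries are not divisible by $q$. This implies $|I|\ge r$. For a positive integer $L$, call $b$ *$L$-rich* if its entries are at most $L$, their sum is even, and $b$ is $14L$-diverse. The next two results are proved in section 6.

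**Lemma 3.2.** *Suppose that all entries of $b$ are at most $L$, and that the subvector indexed by $I'\subseteq I$ is $6L$-diverse. Then there is a set $A\subseteq I'$ with $|A|<6L$ and the following property. Whenever $A\subseteq E\subseteq I$, $|r|\le2L$, and $r\equiv b(E)\pmod2$, some $w\in\{\pm1\}^E$ satisfies $\sum_{i\in E}b_iw_i=r$.*

We call such a set $A$ an *absorber*.

**Proposition 3.3.** *Let $b$ be $L$-rich, and let $g$ be a nonzero nonnegative quadratic vanishing on $Z(b)$. Then $g(p)>0$ for every $p\in\{\pm1\}^I$ with $b^Tp>2L$.*

In particular, such a $g$ does not have rank $0$. Otherwise the indicator of some triangle flat would vanish on $Z(b)$. But that indicator also vanishes at some point $p$ with at most one negative coordinate, and $b^Tp\ge12L$ there.

Let $B\ge1$ be a power of two and put $L:=3B$. Call an entry *large* if it exceeds $B$. A *position of scale $B$* is an $L$-rich vector with at most two large entries. Put $\delta:=1$ if $\nu=N$, and $\delta:=2$ if $\nu=N'$.

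**Proposition 3.4.** *Let $b=(b_i)_{i\in I}$ be a position of scale $B$. If a nonzero quadratic $g$ of $\nu$-rank at most $k$ vanishes on $Z(b)$, then*

$$\delta k\ \ge\ \Phi(b,B):=|I|-\frac{b(I)}B-42L.$$

*Proof.* We use induction on $|I|$, for all $B$ and $k$ simultaneously. We may assume that $\Phi(b,B)>0$, so that $|I|>42L$. By the preceding remark, $k\ge1$.

*Case 1: $b$ is not $15L$-diverse.* We pass to a smaller scale without using an iteration.

Choose an absorber $A$. Let $I_0$ be obtained from $I$ by removing $A$ and the indices of large entries, and put $q_0:=1$. As long as $(b_i/q_j)_{i\in I_j}$ is not $(15L/2^j)$-diverse, choose an integer $q\ge2$ dividing all but fewer than $15L/2^j$ of its entries. Remove those exceptions to obtain $I_{j+1}$, and put $q_{j+1}:=qq_j$.

These steps remove fewer than $30L$ indices in total, so $|I_j|>5L$ throughout. Since $q_j$ divides an entry that is not large, $2^j\le q_j\le B$. Hence the process stops at some $j$, and $j\ge1$ by the assumption of this case. Set

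$$B':=B/2^j,\qquad L':=3B',\qquad E:=I\setminus I_j.$$

Choose $\rho\in\{1,2\}$ so that $\rho+b(I_j)/q_j$ is even. Then $\rho q_j\equiv b(I_j)\equiv b(E)\pmod2$ and $\rho q_j\le2L$. So there is $w\in\{\pm1\}^E$ with $\sum_{i\in E}b_iw_i=\rho q_j$.

On the flat $F:=\{x\mid x_E=\pm w\}$, the equation $b^Tx=0$ becomes the equation with coefficient vector

$$b':=\big(\rho,(b_i/q_j)_{i\in I_j}\big).$$

This vector is a position of scale $B'$. The restriction of $g$ to $F$ vanishes on $Z(b')$ and has $\nu$-rank at most $k$. It is nonzero by Proposition 3.3, applied to the point $(w,1,\dots,1)$.

The sum of the entries of $b'$ is at most $b(I)/2^j$. Since $L'\le L/2$, the number of entries has dropped by

$$|E|-1\le6L+30(L-L')\le42(L-L').$$

Therefore $\Phi(b',B')\ge\Phi(b,B)$, and the induction hypothesis gives the result.

*Case 2: $b$ is $15L$-diverse.* Let $p$ be the all-ones vector, except that if $b$ has a large entry, we put $-1$ at exactly one large entry. Then $b^Tp>2L$, so $g(p)>0$. For $J\subseteq I$, write $F_J:=\{x\mid x_J=\pm p_J\}$. We choose $J$, $g'$, and $k'$ as follows.

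(a) If there are two large entries, let $J$ consist of their indices, and put $g':=g$ and $k':=k$.

(b) Otherwise, take a term $1_Fg_F$ of (2.1) that is positive at $p$. Then $F=F_J$ for a set $J$ of size $\delta+1$. Put $g':=g_F$ and $k':=k-1$.

In both cases $g'(p)>0$, and $g'$ has $\nu$-rank at most $k'$. Moreover, $g'$ vanishes on $Z(b)\cap F_J$. In case (b) this holds because all terms of (2.1) are nonnegative.

Put $a:=\sum_{i\in J}b_ip_i$, and note that $|a|\le3B$. If $a\ne0$, restrict to $F_J$. Up to a change of sign, this replaces the entries indexed by $J$ with the single entry $|a|$. If $a=0$, restrict to $F_{J\cup\{i\}}$, where $i\notin J$ and $b_i$ is not large. This simply deletes the entries indexed by $J$.

Call the resulting vector $b'$. It has even sum, entries at most $L$, and at most two large entries. It is $(15L-3)$-diverse, so it is a position of scale $B$. The restriction of $g'$ vanishes on $Z(b')$, and it is nonzero because the flat contains $p$.

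In case (a), at most two entries are lost and the sum of the entries drops by more than $2B$. In case (b) with $a\ne0$, exactly $\delta$ entries are lost and the sum does not increase. In case (b) with $a=0$, we lose $\delta+1$ entries, but $J$ contains the large entry and the sum drops by more than $2B$. In all cases,

$$\Phi(b',B)\ge\Phi(b,B)-\delta(k-k').$$

The induction hypothesis $\delta k'\ge\Phi(b',B)$ completes the proof. ∎

We can now prove the lower bounds in Theorem 3.1. They are trivial unless $n>576$. Take $b=(1,\dots,1)$ for even $n$ and $b=(2,1,\dots,1)$ for odd $n$. In both cases $f_n$ vanishes on $Z(b)$.

Choose a power of two $B$ within a factor $\sqrt2$ of $\sqrt{(n+1)/126}$. Then $B\ge2$ and

$$\frac{n+1}B+126B\le\sqrt{567(n+1)}\le24\sqrt n<n.$$

In particular $n-1\ge42B$, so $b$ is a position of scale $B$. By Proposition 3.4, the $\nu$-rank of $f_n$ is at least $(n-24\sqrt n)/\delta$. This completes the proof of Theorem 3.1. ∎

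**3.3. Consequences for the complete graph.**

**Corollary 3.5.** *For $n\ge5$,*

$$n-24\sqrt n\le\eta_N(K_n)\le n-4,\qquad \frac n2-12\sqrt n\le\eta_{N'}(K_n)\le\Big\lceil\frac n2\Big\rceil-2.$$

*If $n$ is even and $0\le k<n-24\sqrt n$, then $N^k(K_n)$ contains a point whose associated matrix with unit diagonal is not positive semidefinite.*

*Proof.* For even $n$, inequality (1.1) says that the entries of this matrix have nonnegative sum. So only the upper bound for $N'$ remains to be proved.

Let $H:=(N')^k(K_n)$, where $k=\eta_{N'}(K_{n-2})$, and let $Y\in M'(H)$. The vector $Ye_0$ is the average of the four vectors

$$v:=Y(e_0+\sigma e_{12}+\tau e_{13}+\sigma\tau e_{23})\in\tilde H.$$

By [11, Proposition 3.4(i)], $Y_{il,jl}=Y_{0,ij}$ for distinct $i,j,l$. This gives $v_{12}=\sigma v_0$ and $v_{13}=\tau v_0$. By [11, Corollary 4.8], contracting $12$ and $13$ identifies the corresponding face of $H$ with $(N')^k(K_{n-2})=\mathrm{CUT}(K_{n-2})$. Hence $\eta_{N'}(K_n)\le\eta_{N'}(K_{n-2})+1$. The bound follows, since $K_3$ and $K_4$ have index $0$. ∎

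## 4. The bound in terms of the stability number

Corollary 4.5 of [11] gives $\eta_N^\pi(G)\le\max(0,n-\alpha(G)-3)$. It gives the same bound for $\eta_N(G)$ if the complement of some maximum stable set induces at most three components. We show that both statements are tight to within one.

**Theorem 4.1.** *Let $t\ge5$ and $m\ge2^{t-1}$. Let $G$ be obtained from $K_{t,m}$ by adding any set of edges, possibly empty, within the side of size $t$. Thus $n-\alpha(G)=t$. Then*

$$t-4\le\eta_N^\pi(G)\le t-3.$$

*If the side of size $t$ induces at most three components, the same bounds hold for $\eta_N(G)$.*

We need a standard estimate. Let $M_d$ be the least even integer greater than $d$, and put $\kappa_d:=M_d/2^d$.

**Lemma 4.2.** *If $c$ is a polynomial of degree at most two that is nonnegative on $\{\pm1\}^d$, then $c(q)\le\kappa_d\sum_{u\in\{\pm1\}^d}c(u)$ for every $q\in\{\pm1\}^d$.*

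*Proof.* After homogenizing and possibly adding an unused variable, $c$ is a quadratic in $M:=M_d$ variables. We may assume that $q$ is the all-ones vector. Give $q$ probability $1/M$, and spread the remaining probability uniformly over the vectors with coordinate sum $0$. Each $x_ix_j$ has mean $-1/(M-1)$ on the latter vectors, and hence mean $0$ overall. So $c$ has the same mean under this distribution as under the uniform one, and that mean is at least $c(q)/M$. ∎

For $d\ge5$ we have $\kappa_{d+1}\le\kappa_d\le2\kappa_{d+1}$. Moreover,

$$\sum_{d\ge5}\kappa_d=\frac7{16}+\frac1{48}=\frac{11}{24},\qquad \sum_{d\ge5}2\kappa_{d+1}=\frac{13}{24}. \tag{4.1}$$

*Proof of Theorem 4.1.* Only the lower bound needs proof. The projected index is monotone under taking minors [11, Proposition 4.16]. So we may assume that $G=K_{t,m}$ with $m=2^D$, where $D:=t-1$.

*The inequality.* Label one side $0,1,\dots,D$. Label the nodes of the other side $v_q$ for $q\in\Omega:=\{\pm1\}^D$, and call them *outer* nodes. Define

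$$z_q:=\frac{1-x_0x_{v_q}}2,\qquad \Delta_q:=\sum_{i=1}^D\frac{1-q_ix_0x_i}2,\qquad f:=1+\sum_{q\in\Omega}z_q(\Delta_q-1).$$

Each summand is the usual gadget for representing a negative monomial with one auxiliary variable [8].

The function $f$ is a quadratic. The coefficient of $x_0x_i$ is $-\frac14\sum_qq_i=0$, so $f$ is supported on the edges of $G$. The number $\Delta_q$ is the Hamming distance from $q$ to $(x_0x_i)_{i=1}^D$. Hence at most one summand is negative, and $f\ge0$. It suffices to show that $f$ does not have rank at most $k:=D-4$.

For $u\in\Omega$, let $P(u)$ be the point with $(x_1,\dots,x_D)=u$ and all other coordinates equal to $1$. Let $P'(u)$ be obtained from it by changing the sign at $v_u$. Then

$$f(P(u))=1,\qquad f(P'(u))=0. \tag{4.2}$$

*A random path in a derivation.* Suppose that $f$ has rank at most $k$. Applying Lemma 2.2 repeatedly gives functions $g_w$, indexed by sequences $w=(F_1,\dots,F_j)$ with $j\le k+1$, such that

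$$g_\emptyset=f,\qquad g_w=\sum_F1_F\,g_{(w,F)}\quad(j\le k).$$

Here $F_1,\dots,F_k$ are edge flats and $F_{k+1}$ is a triangle flat. For $j\le k$, the function $g_w$ is a quadratic of rank at most $k-j$. For $j=k+1$, it is a nonnegative constant.

Choose $(u,F_1,\dots,F_{k+1})$ at random so that each initial segment $(u,w)$, with $w=(F_1,\dots,F_j)$, has probability

$$2^{-D}\,\big(1_{F_1}\cdots1_{F_j}\,g_w\big)(P(u)). \tag{4.3}$$

The identities above make these probabilities consistent, and by (4.2) they have total $1$.

Let $O_j$ be the set of outer nodes occurring in the equations of $F_j$. In any outcome of positive probability, $f$ is positive on $F_1\cap\dots\cap F_{k+1}$. So this flat contains $P(u)$ but not $P'(u)$. Hence $v_u\in O_j$ for some $j$. Setting

$$\theta_j:=\Pr(v_u\in O_j\mid F_1,\dots,F_j),$$

we obtain from the union bound that

$$\mathbf E(\theta_1+\dots+\theta_{k+1})\ge1. \tag{4.4}$$

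We show that, on the contrary, the sum is less than $1$ for every sequence of flats of positive probability.

*Estimating the sum.* Fix such a sequence, and put

$$A_j:=\{u\in\Omega\mid P(u)\in F_1\cap\dots\cap F_j\}.$$

This set is defined by equations $u_i=\pm u_l$ and $u_i=\pm1$, so it is parametrized by some number $d_j$ of free signs. We have $d_0=D$ and $d_j\ge d_{j-1}-1$ for $1\le j\le k$.

Call a step $j\le k$ *idle* if $|O_j|=2$. An equation between two outer nodes holds at every $P(u)$ or at none. Thus $d_j=d_{j-1}$ at an idle step.

By (4.3), the conditional distribution of $u$ on $A_j$ is proportional to a nonnegative polynomial of degree at most two. For $1\le j\le k-1$, Lemma 4.2 therefore gives

$$\theta_j\le|O_j|\,\kappa_{d_j}\le\begin{cases}2\kappa_{D-j+1}&\text{if step }j\text{ is idle},\\ \kappa_{D-j}&\text{otherwise}.\end{cases} \tag{4.5}$$

Note that $D-j\ge5$ in this range.

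At step $k+1$, the conditional distribution is uniform on $A_{k+1}$. If $a:=|O_{k+1}|\ge1$, the triangle flat fixes at most $3-a$ free signs. Consequently

$$\theta_{k+1}\le\max_{1\le a\le3}a\,2^{3-a-d_k}=4\cdot2^{-d_k}.$$

If $k=0$, this is $1/4$, contradicting (4.4). So let $k\ge1$.

At step $k$, the function $g_w$ is a nonnegative combination of indicators of triangle flats. A triangle flat that contains $P(u)$ for one $u\in A_k$ does so for at least a quarter of $A_k$. Hence each value of $u$ has conditional probability at most $4\cdot2^{-d_k}$. Whether or not step $k$ is idle, it follows that

$$\theta_k+\theta_{k+1}\le4|O_k|\,2^{-d_k}+4\cdot2^{-d_k}\le16\cdot2^{-d_{k-1}}. \tag{4.6}$$

We now combine (4.1), (4.5), and (4.6). If none of the first $k-1$ steps is idle, then $d_{k-1}\ge5$ and

$$\sum_j\theta_j\le\frac{11}{24}+\frac12<1.$$

If one of them is idle, then $d_{k-1}\ge6$ and

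$$\sum_j\theta_j\le\frac{13}{24}+\frac14<1.$$

This contradicts (4.4). ∎

If the side of size $t$ is connected, then $t-3$ contractions within it produce a graph with no $K_5$-minor. So the contraction bound of [11, Corollary 4.4] is also within one of the truth for these graphs.

## 5. Two complements

**5.1. The inequality proposed for even $n$.**

**Proposition 5.1.** *For $n\ge7$, the rank of (1.2) lies between $\frac23(n-1)-2$ and $2\lfloor(n-1)/3\rfloor$. In particular, (1.2) is valid for $N^{n-5}(K_n)$ when $n\ge12$.*

*Proof.* Put $y_i:=(1+x_1x_i)/2$ for $i\ge2$, and $T:=\sum_{i\ge2}y_i$. Inequality (1.2) is a positive multiple of $g:=(T-1)(T-2)$. The functions $y_i$, $1-y_i$, $y_iy_j$, and $(1-y_i)(1-y_j)$ have rank $0$.

Split the nodes $2,\dots,n$ into triples and at most two leftover nodes. Merge each triple in turn by two branchings. If an outcome $x_i=-x_j$ occurs, stop at the first one. At that point $T=1+W$, where $W$ is a combination of the remaining $y_i$ with nonnegative integer coefficients. Then $g=W(W-1)$ has rank $0$.

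If no such outcome occurs, we end with $T=3W+U$. Here $W$ is a sum of distinct variables $y_i$, and $U$ is the sum of the leftover ones. Then

$$g=9W(W-1)+6WU+(U-1)(U-2).$$

This has rank $0$, since the last term is $2\prod(1-y_i)$ over the leftover nodes. The upper bound follows.

Conversely, suppose that $g$ has rank $k$. By Lemma 2.2, it is a positive combination of indicators of flats, each defined by at most $k+2$ equations. One of these flats contains a point with $T=0$, and none contains a zero of $g$. Every class of that flat that avoids node $1$ has at least three nodes, since changing the signs on a smaller class would give $T\in\{1,2\}$. Counting classes gives $n-k-2\le1+(n-1)/3$. ∎

**5.2. A graph for which positive semidefiniteness helps.**

**Proposition 5.2.** $\eta_{N_+}(K_7)=2$ *and* $\eta_N(K_7)=3$.

*Proof.* Write $h_b:=(b^Tx)^2-1$. Propositions 5.1–5.3 of [11] give the following facts. The quadratic $h_{(1,1,1,1,1,1,1)}$ has rank $3$ and $N_+$-rank at most $2$. The quadratic $h_{(3,1,1,1,1,1,1)}$ has rank and $N_+$-rank equal to $2$. It suffices to show that all other facets of $\mathrm{CUT}(K_7)$ have rank at most $2$.

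If some coefficient $g_{ij}$ of a facet is zero, branch twice among the other five nodes. The result is supported on $K_5$ minus an edge, and so has rank $0$ by [1].

By Grishukhin's classification [10] (see [5, section 30.6]), there are only two further facets with full support, up to permutations and sign changes. They are $h_{(2,2,1,1,1,1,1)}$ and the clique-web inequality

$$g:=h_{(3,2,2,1,1,1,1)}-(S^2-1),\qquad S:=x_1+x_2+x_3.$$

For the first, branch on $12$. One outcome is $h_{(4,1,1,1,1,1)}$, a sum of triangle inequalities. The other involves only five variables, so it has rank at most $1$.

For $g$, branch on $14$. If $x_4=-x_1$, we obtain

$$\sum_{5\le i<j\le7}\big((S+x_i+x_j)^2-1\big),$$

whose terms have rank at most $1$. If $x_4=x_1$, branch on $23$. The outcome $x_3=-x_2$ involves only four variables. The outcome $x_3=x_2$ is

$$4(1+x_1x_2)+8\sum_{j=5}^7(1+x_1x_2+x_1x_j+x_2x_j)+2(1+x_5x_6+x_5x_7+x_6x_7).$$

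Both have rank $0$. ∎

## 6. Proofs of Lemma 3.2 and Proposition 3.3

Throughout this section, the entries of $b$ are integers in $[1,L]$. A *window* is a set of $2L$ consecutive integers. For $J\subseteq I$, put $\Sigma(J):=\{b(J')\mid J'\subseteq J\}$. Call $J$ a *block* if $|J|<2L$ and $\Sigma(J)$ contains a window. The next proof ends with a periodicity argument of the kind used by Fine and Wilf [7].

**Lemma 6.1.** *The index set of a $2L$-diverse vector contains a block.*

*Proof.* Let $\varphi(J)$ be the maximum of $|\Sigma(J)\cap W|$ over all windows $W$. Start with $J=\emptyset$, and add indices one at a time as long as some addition increases $\varphi$. Since $1\le\varphi\le2L$, we stop with $|J|<2L$. By diversity, there are unused entries, and their greatest common divisor is $1$.

Let $W$ attain $\varphi(J)$, put $C:=\Sigma(J)\cap W$, and let $a$ be an unused entry. Adding $a$ does not increase $\varphi$. Therefore $\Sigma(J)\cup(\Sigma(J)+a)$ meets $W$ exactly in $C$, and it meets $W+a$ exactly in $C+a$. It follows that, for $c\in C$, each of $c+a$ and $c-a$ belongs to $C$ whenever it belongs to $W$.

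Fix an unused entry $a_0$. Then $C$ consists of the elements of $W$ lying in a nonempty set $R$ of residue classes modulo $a_0$. Each class in $R$ has a representative $c$ among the first $L$ elements of $W$. For every unused entry $a$ we have $c+a\in W$, and so $R+a\subseteq R$. The unused entries generate $\mathbf Z/a_0\mathbf Z$. Hence $R$ contains every class, and $C=W$. ∎

**6.1. Proof of Lemma 3.2.** Let $D\subseteq I'$ index $4L$ largest entries of the subvector on $I'$. The entries indexed by $I'\setminus D$ form a $2L$-diverse vector, so $I'\setminus D$ contains a block $J$. Put $A:=D\cup J$. Then $|A|<6L$, and $b(D)\ge b(J)+2L$ by the choice of $D$.

Given $E$ and $r$ as in the lemma, the integer $c:=(b(E)+r)/2$ satisfies

$$b(J)\le c\le b(E\setminus J).$$

Let $W\subseteq\Sigma(J)$ be a window. Then the window $c-W$ lies in $[0,b(E\setminus J)]$. The partial sums of the entries indexed by $E\setminus J$ cross this interval in steps of at most $L$, so one of them lies in $c-W$. Thus $c=b(E')$ for some $E'\subseteq E$. Take $w_i=1$ on $E'$ and $w_i=-1$ on $E\setminus E'$. ∎

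**6.2. Proof of Proposition 3.3.** We first show that $g$ has $b^Tx$ as a factor. Put $g_{ji}:=g_{ij}$ and $\beta(u,v):=\sum_{i\ne j}g_{ij}u_iv_j$. A *relation* is a vector in $\{0,\pm1\}^I$ orthogonal to $b$.

Fix distinct indices $i,j,k,l$. Since $b$ is $14L$-diverse, we can successively choose four blocks $J_1,\dots,J_4$ and an absorber $A$ that are pairwise disjoint and avoid these indices. Indeed, at most $4+4(2L-1)=8L$ indices are excluded when $A$ is chosen.

Let $u$ be a relation supported in $\{i,j\}\cup J_1\cup J_2$, and let $v$ be a relation supported in $\{k,l\}\cup J_3\cup J_4$. The set $E$ of indices outside both supports contains $A$, and $b(E)$ is even. So there is a relation $w$ with support exactly $E$. The four points $w\pm u\pm v$ lie in $Z(b)$, and hence

$$4\beta(u,v)=\sum_{\sigma,\tau=\pm1}\sigma\tau\,g(w+\sigma u+\tau v)=0. \tag{6.1}$$

The block $J_1$ supports $0$–$1$ vectors $y_0,\dots,y_L$ with $b^Ty_s=b^Ty_0+s$. The block $J_2$ supports a $\{0,\pm1\}$-vector $y$ with $b^Ty=1$. The vectors $y_{s+1}-y_s-y$ and $e_i-y_{b_i}+y_0$ are relations, and their span contains $e_i-b_iy$. The same holds with $j$ in place of $i$. Therefore $e_i/b_i-e_j/b_j$ is a linear combination of relations $u$ as above. Similarly, $e_k/b_k-e_l/b_l$ is a linear combination of relations $v$.

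Put $\gamma_{ij}:=g_{ij}/(b_ib_j)$. By (6.1) and bilinearity,

$$\gamma_{ik}-\gamma_{jk}=\gamma_{il}-\gamma_{jl}\qquad\text{for all distinct }i,j,k,l.$$

It follows that $\lambda_i:=\frac12(\gamma_{ij}+\gamma_{ik}-\gamma_{jk})$ does not depend on the choice of $j$ and $k$, and that $\gamma_{ij}=\lambda_i+\lambda_j$. With $h_i:=\lambda_ib_i$, the difference $g(x)-(b^Tx)(h^Tx)$ is therefore constant on the cube. It vanishes on $Z(b)$, which is nonempty by Lemma 3.2. Thus

$$g(x)=(b^Tx)(h^Tx),\qquad h\ne0.$$

Suppose now that $b^Tp>2L$ and $g(p)=0$. Then $h^Tp=0$. Changing the sign of any one coordinate of $p$ keeps $b^Tx$ positive, so $g\ge0$ gives $-2h_ip_i\ge0$ for every $i$. These numbers sum to zero. Hence $h=0$, a contradiction. ∎

## References

[1] F. Barahona and A.R. Mahjoub, *On the cut polytope*, Math. Programming, 36 (1986), pp. 157–173.

[2] K. Bringmann and P. Wellnitz, *On near-linear-time algorithms for dense subset sum*, in Proc. SODA, 2021; arXiv:2010.09096.

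[3] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, and T. Pitassi, *Rank bounds and integrality gaps for cutting planes procedures*, Theory Comput., 2 (2006), pp. 65–90.

[4] D. Conlon, J. Fox, and H.T. Pham, *Subset sums, completeness and colorings*, arXiv:2104.14766, 2021.

[5] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer-Verlag, Berlin, 1997.

[6] H. Fawzi, J. Saunderson, and P.A. Parrilo, *Sparse sums of squares on finite abelian groups and improved semidefinite lifts*, Math. Program., 160 (2016), pp. 149–191.

[7] N.J. Fine and H.S. Wilf, *Uniqueness theorems for periodic functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 109–114.

[8] D. Freedman and P. Drineas, *Energy minimization via graph cuts: Settling what is possible*, in Proc. IEEE CVPR, 2005.

[9] D. Grigoriev, *Complexity of Positivstellensatz proofs for the knapsack*, Comput. Complexity, 10 (2001), pp. 139–154.

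[10] V.P. Grishukhin, *All facets of the cut cone $C_n$ for $n=7$ are known*, European J. Combin., 11 (1990), pp. 115–117.

[11] M. Laurent, *Tighter linear and semidefinite relaxations for max-cut based on the Lovász–Schrijver lift-and-project procedure*, SIAM J. Optim., 12 (2001), pp. 345–375.

[12] M. Laurent, *Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope*, Math. Oper. Res., 28 (2003), pp. 871–883.

[13] V.F. Lev, *Consecutive integers in high-multiplicity sumsets*, arXiv:0806.4580, 2008.

[14] L. Lovász and A. Schrijver, *Cones of matrices and set-functions and 0–1 optimization*, SIAM J. Optim., 1 (1991), pp. 166–190.

[15] M.E. Saks and M. Werman, *On computing majority by comparisons*, Combinatorica, 11 (1991), pp. 383–387.

[16] G. Schoenebeck, L. Trevisan, and M. Tulsiani, *Tight integrality gaps for Lovász–Schrijver LP relaxations of vertex cover and max cut*, in Proc. STOC, 2007, pp. 302–310.

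[17] E. Szemerédi and V. Vu, *Long arithmetic progressions in sumsets: Thresholds and bounds*, J. Amer. Math. Soc., 19 (2006), pp. 119–169.
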